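\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\EE{\mathscr{E}}
\def\Uad{\mathscr{U}_{ad}}
\def\vare{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the exact stabilizability threshold of scalar linear systems with jump processes under a saturating observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how unstable a scalar linear system may be when it has to be controlled from white noise observations of a bounded, monotone, nonconstant function of its state. The system is driven by an additive L\'evy noise with a nonzero Brownian part and a finite moment of order $m>0$. We find the threshold for the drift coefficient below which the $m$-th moments of the state and the control can be kept bounded, and the smallest exponential growth rate of these moments above it. The threshold is an explicit function of $m$, the range of the sensor and the tail index of the jumps, and it has three regimes. In contrast with the data rate theorems for noiseless channels, heavy jumps lower the threshold although their $m$-th moment is finite. In mean square this happens exactly when the tail index is less than $6-2\sqrt3$. As an application we obtain the upper growth exponent of the value of a partially observed mean-field linear-quadratic problem with additive noise.
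\end{abstract}

\noindent\textbf{Keywords:} partial information; jump diffusion; moment stabilization; heavy tails; Girsanov's theorem; noisy bisection; mean-field type cost

\medskip
\noindent\textbf{AMS subject classification} 93E15; 93E20; 60G51; 60G35; 94A24

\section{Introduction}

Let $(\Omega,\mathscr F,\P)$ be a probability space carrying two Brownian motions $W_1$, $Y$ and a Poisson random measure $N(dt,dz)$ with L\'evy measure $\mu(dz)$, all three independent. We write $(\mathscr F_t)$ for the filtration that they generate, $(\mathscr F^Y_t)$ for that of $Y$, and $\tilde N$ for the compensated measure. The disturbance is the L\'evy process
\[
\xi(t)=b_0t+\sigma W_1(t)+\int_0^t\!\int_{|z|\le1}z\tilde N(ds,dz)+\int_0^t\!\int_{|z|>1}zN(ds,dz).
\]
We study the scalar state equation with constant coefficients
\begin{equation}\label{state}
dx(t)=\bigl(Ax(t)+Bv(t)\bigr)dt+d\xi(t),\qquad x(0)=x_0\in\R,
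\end{equation}
together with the observation equation
\begin{equation}\label{obs}
dY(t)=h(x(t))dt+dW_2(t),\qquad Y(0)=0.
\end{equation}
Equation \eqref{obs} is understood through a change of measure.

\begin{definition}\label{adm}
The class $\Uad$ consists of the real $(\mathscr F^Y_t)$-progressive processes $v$ with locally integrable paths. For $v\in\Uad$ and the corresponding solution $x$ of \eqref{state}, put
\[
\rho(t)=\exp\Bigl\{\int_0^th(x(s))dY(s)-\frac12\int_0^th^2(x(s))ds\Bigr\}.
\]
On $\mathscr F_t$, the physical probability is $d\P_0=\rho(t)d\P$, and $\E_0$ is its expectation.
\end{definition}

By Girsanov's theorem, under $\P_0$ the process $W_2$ is a Brownian motion independent of $\xi$, and the law of $\xi$ is unchanged. We fix $m>0$ and make two assumptions.

\begin{description}
\item[(A1)] $B\ne0$, $\sigma\ne0$ and $\int_{|z|>1}|z|^m\mu(dz)<\infty$.
\item[(A2)] The function $h$ is bounded, monotone and not constant. Its limits at $\pm\infty$ are denoted by $h_\pm$.
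\end{description}

\noindent{\it Problem (MS)}: For which $A$ is there a control $v\in\Uad$ such that
\begin{equation}\label{MS}
\sup_{t\ge0}\E_0\bigl[|x(t)|^m+|v(t)|^m\bigr]<\infty\,?
\end{equation}
When there is none, how slowly can these moments be made to grow?

\medskip
A sensor such as $h=\tanh$ tells little more than the sign of a large state. The control therefore has to probe the system as well as regulate it. Our answer involves the tail index of the jumps,
\[
\kappa=\sup\Bigl\{p>0:\int_{|z|>1}|z|^p\mu(dz)<\infty\Bigr\}\in[m,\infty],
\]
and the numbers
\begin{equation}\label{gammas}
\gamma_1=\frac12+\frac1{2\sqrt{1+m}},\qquad
\gamma_2=\frac{2-3m+\sqrt{9m^2+4m+4}}4,\qquad
\gamma_*=\max\Bigl\{\frac m\kappa,\gamma_1,\gamma_2\Bigr\}.
\end{equation}
Here $\gamma_2$ is the root in $(\frac23,1)$ of
\begin{equation}\label{root}
m(3\gamma-2)=2\gamma(1-\gamma).
\end{equation}

\begin{theorem}\label{main}
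Let $m>0$, assume (A1) and (A2), and set
\[
A_*=\frac{(h_+-h_-)^2}{2m}\,\gamma_*(1-\gamma_*).
\]
If $A<A_*$, then \eqref{MS} holds for some $v\in\Uad$. For every $A\in\R$,
\[
\inf_{v\in\Uad}\ \limsup_{t\to\infty}\frac1t\log\bigl(1+\E_0|x(t)|^m\bigr)=m(A-A_*)^+,
\]
and the same is true with $|x(t)|^m+|v(t)|^m$ in place of $|x(t)|^m$. In particular, for $A>A_*$ no admissible control keeps $\E_0|x(t)|^m$ bounded.
\end{theorem}

In the mean square case $m=2$ the threshold is
\begin{equation}\label{Atwo}
A_*=(h_+-h_-)^2\times
\begin{cases}
\dfrac{\kappa-2}{2\kappa^2},& 2\le\kappa\le6-2\sqrt3,\\[3mm]
\dfrac1{24},&\kappa\ge6-2\sqrt3\approx2.536.
\end{cases}
\end{equation}
Thus, if the jumps have a second moment and no moment of higher order, no system with $A>0$ can be stabilized in mean square, however wide the range of the sensor.

Each entry of $\gamma_*$ comes from a different obstruction. The entry $m/\kappa$ reflects the time needed to recognize a rare large jump, during which the state keeps growing. The entry $\gamma_1$ reflects the speed at which an estimate can be refined. The entry $\gamma_2$ appears because a monotone sensor must refine the estimate while also excluding alternatives on both sides of it. Substituting $\gamma_1$ in \eqref{root} shows that $\gamma_2>\gamma_1$ exactly when $m>(5+3\sqrt5)/2$. We do not decide whether \eqref{MS} can hold at $A=A_*$, and we do not treat vector states or multiplicative noise.

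Our starting point is the paper of Hu, Nualart and Zhou \cite{HNZ}. They derive maximum principles for partially observed mean-field control of jump diffusions, and apply them to linear-quadratic problems with a bounded nonlinear sensor and square integrable jumps. Those necessary conditions leave open how well such a system can be controlled. We answer this question over long horizons when the noise is additive; in their examples it depends on the state and the control.

The closest earlier results concern control over communication channels, where an encoder may be designed freely. For noiseless digital channels, Nair and Evans \cite{NE} and Kostina, Peres, Ranade and Sellke \cite{KPRS} found exact thresholds. These are the same for all disturbances having some moment of order higher than the one to be stabilized. For noisy channels and bounded disturbances, Sahai and Mitter \cite{SM} characterized moment stabilizability by the anytime capacity; see also \cite{SJV} for noisy binary observations. Sahai \cite{Sahai1,Sahai2} bounded this capacity in terms of Gallager's function. He showed that the bound is attained for erasure channels, and for symmetric channels that have positive zero-error capacity or a noiseless side channel. Our regime $\gamma_*=\gamma_1$ is the white noise form of his bound, attained here with a fixed sensor. For $\kappa=\infty$ and $m\to\infty$, the product $mA_*$ tends to the white noise form of Berlekamp's zero-rate feedback exponent \cite{Berlekamp}. Mean square stabilization under nonlinear observations is also studied in \cite{Li}.

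Several of our tools have known origins. Querying the median of a posterior distribution goes back to Horstein \cite{Horstein}; see \cite{BZ} for a version with a modified likelihood and \cite{WFH} for exponential convergence. Adaptive rescaling is the zooming of \cite{BL}, and the Lyapunov function \eqref{V} is essentially that of \cite{NE}. The main new tool is the potential \eqref{Phi}, in which each interval of a changing partition carries its own power of the likelihood.

Section 2 collects some facts on likelihood ratios. The controls are constructed in Section 3. Section 4 proves the matching lower bounds and ends with the application to mean-field linear-quadratic control.

\section{A brief review of likelihood ratios and L\'evy moments}

\subsection{Normalization and moments}

Replacing $Y$ by $-Y$ if necessary, we take $h$ nondecreasing. Put $\eta=(h_+-h_-)/2$. We subtract the known drift $(h_++h_-)t/2$ from $Y$, multiply the result by $\eta$, and use $\eta^2t$ as the new time. This gives a system of the same form, with the same $\kappa$ and with $A$ replaced by $A/\eta^2$. In all proofs we may therefore assume
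\[
h_\pm=\pm1,\qquad\text{so that}\qquad mA_*=2\gamma_*(1-\gamma_*).
\]
The solution of \eqref{state} is
\begin{equation}\label{sol}
x(t)=e^{At}\Bigl(x_0+\int_0^te^{-As}Bv(s)ds+\zeta(t)\Bigr),\qquad \zeta(t)=\int_0^te^{-As}d\xi(s).
\end{equation}
If $p>0$ and $\int_{|z|>1}|z|^p\mu(dz)<\infty$, then $\E\sup_{s\le t}|\xi(s)|^p<\infty$ for all $t$ (\cite{Sato}, Theorems 25.3 and 25.18). Integration by parts gives the same for $\zeta$.

\subsection{Likelihood ratios}

Let $(\mathscr G_t)$ be any filtration in which $Y$ is a $\P$-Brownian motion. A {\it signal} is a progressive process $H$ with $|H|\le1$. We write
\[
\EE_t(H)=\exp\Bigl\{\int_0^tH\,dY-\frac12\int_0^tH^2ds\Bigr\}.
\]

\begin{lemma}\label{basic}
For signals $H,H'$ and $0<\alpha<1$,
\begin{align}
\E[\EE_t(H)^\alpha]&\ge e^{-\alpha(1-\alpha)t/2},\label{power}\\
\E|\EE_t(H)-\EE_t(H')|&\le2e^{t/2}(1+\sqrt t)\Bigl(\E\int_0^t|H-H'|^2ds\Bigr)^{1/2}.\label{stab}
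\end{align}
\end{lemma}

\begin{proof}
For real $\alpha$ we have $\EE_t(H)^\alpha=\EE_t(\alpha H)\exp\{-\frac12\alpha(1-\alpha)\int_0^tH^2ds\}$. This gives \eqref{power} and $\E[\EE_t(H)^2]\le e^t$. For \eqref{stab}, use $|e^x-e^y|\le(e^x+e^y)|x-y|$, the Cauchy--Schwarz inequality and the It\^o isometry.
\end{proof}

The next lemma is a version, for adapted signals, of the classical lower bound for testing two hypotheses (compare \cite{SGB}).

\begin{lemma}\label{two}
Let $\frac12<\gamma<1$, $t\ge0$ and $u\ge1$. For $i=0,1$ let $L^i$ be a positive constant multiple of $\EE(H^i)$, where $H^i$ is a signal. On the event
$\{|\log(L^0_t/L^1_t)-2(2\gamma-1)u|\le2\}$,
\[
\E[L^0_{t+u}\wedge L^1_{t+u}\,|\,\mathscr G_t]\ge c\,u^{-1/2}e^{-2\gamma(1-\gamma)u}(L^0_t)^{1-\gamma}(L^1_t)^\gamma ,
\]
where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Condition on $\mathscr G_t$ and change the measure by the density $L^0_{t+u}/L^0_t$. The left side becomes $L^0_t$ times the expectation of $1\wedge(\vare e^{U-\langle U\rangle/2})$. Here $\vare=L^1_t/L^0_t$, $U=\int_t^{t+u}(H^1-H^0)dW$, and $W$ is a Brownian motion for the new measure.

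Let $U'$ be the integral of $(4-(H^1-H^0)^2)^{1/2}$ over $[t,t+u]$ against an additional independent Brownian motion. Given the original variables, $e^{U'-\langle U'\rangle/2}$ has mean one. By Jensen's inequality, inserting this factor next to $\vare$ can only lower the expectation. By L\'evy's theorem, $U+U'=2\sqrt u\,G$ with $G$ standard normal. So the left side is at least
\[
L^0_t\,\P\bigl(2\sqrt u\,G-2u\ge2(2\gamma-1)u+2\bigr)\ge c\,L^0_t\,u^{-1/2}e^{-2\gamma^2u}.
\]
On the given event, $L^0_t\ge e^{-2}e^{2\gamma(2\gamma-1)u}(L^0_t)^{1-\gamma}(L^1_t)^\gamma$, and the lemma follows.
\end{proof}

\section{Construction of stabilizing controls: a potential function approach}

In this section we fix $\gamma\in[\gamma_1\vee\gamma_2,1)$ and put $p=m/\gamma>m$. By \eqref{gammas} and \eqref{root}, the conditions $\gamma\ge\gamma_1$ and $\gamma\ge\gamma_2$ give
\begin{equation}\label{cond}
\frac1{1+m}\le(2\gamma-1)^2,\qquad 0<\frac{1+p-m}{1+p}\le2\gamma-1.
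\end{equation}
We shall use the function
\begin{equation}\label{V}
V(x,D)=D^m+|x|^pD^{m-p},\qquad x\in\R,\ D>0.
\end{equation}
It is homogeneous of degree $m$, and $V(x,D)\ge|x|^m$.

At large amplitudes the sensor acts like the sign function, which leads to a search problem. A {\it search rule} on $[0,T]$ has a step $\tau$ dividing $T$. Its query $q(t)$ is constant on each interval $[i\tau,(i+1)\tau)$, where it is a Borel function of $Y(\tau),\dots,Y(i\tau)$. At time $T$ the rule returns an estimate $\hat\theta$ and a scale $\hat D$, which are Borel functions of all these samples. We require $|q|$, $|\hat\theta|$, $\hat D$ and $1/\hat D$ to be bounded by constants. The likelihood of a target $\theta\in\R$ is
\[
\rho_\theta=\EE_T\bigl(\sgn(\theta-q)\bigr),\qquad \sgn0=1.
\]

\begin{proposition}\label{search}
Let $0<r<2\gamma(1-\gamma)$. For arbitrarily large $T$ there is a search rule such that
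\begin{equation}\label{avg}
\int_{-u}^u\E\bigl[\rho_\theta V(\theta-\hat\theta,\hat D)\bigr]d\theta\le e^{-rT}u^{p+1}\qquad\text{for all }u\ge1.
\end{equation}
\end{proposition}

The proof needs some notation and four lemmas.

\subsection{The potential}

Take $a\in(0,1)$, an integer $n\ge1$ and $R\ge1$, and put
\[
\omega=2n,\qquad Q=\omega^2/a .
\]
Up to the end of Lemma \ref{refine}, $C$ denotes constants that depend only on $m$ and $p$. Define
\[
f(y)=\max_{0\le k\le p}\bigl\{ky-Q(2p-k)^2\bigr\}.
\]
The maximizer $k(y)=f'(y)$ is the point of $[0,p]$ nearest to $2p+y/(2Q)$. It is nondecreasing and $1/(2Q)$-Lipschitz, and it equals $p$ for $y\ge0$. Moreover,
\begin{equation}\label{fprop}
-4Qp^2\le f(y)\le py^+,\qquad
ky-Q(2p-k)^2\le f(y)-Q(k-k(y))^2\quad(0\le k\le p).
\end{equation}

A {\it configuration} consists of a finite partition of $[-R,R]$ into intervals of positive length, called cells, a positive step function $g$ on $[-R,R]$, and two positive numbers $g_\pm$. We require the oscillation of $\log g$ on each cell to be at most $\omega$. Values of $g$ at finitely many points are ignored. The numbers $g_\pm$ belong to two further cells, denoted by $\pm\infty$, which lie at the two ends of the partition.

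For a finite cell $J$ and $k\in[0,p]$, let $\pi_{J,k}$ be the probability on $J$ with density proportional to $g^{1/(1+k)}$, and let
\[
M_J(k)=|J|^{-k}\Bigl(\int_Jg^{1/(1+k)}d\theta\Bigr)^{1+k}.
\]
Differentiation shows that $-\frac d{dk}\log M_J(k)$ is the relative entropy of $\pi_{J,k}$ with respect to the uniform law on $J$. Hence
\begin{equation}\label{Mk}
-\omega\le\frac d{dk}\log M_J(k)\le0.
\end{equation}
If $g$ is constant on $J$, then $M_J(k)=\int_Jg\,d\theta$ for every $k$. For $s\in\R$ put
\[
k_J(s)=k(\log|J|-s),\qquad F_J(s)=\log M_J(k_J(s))+ps+f(\log|J|-s).
\]
The function $F_J$ is Lipschitz. By \eqref{Mk} and $\omega/(2Q)\le a$,
\begin{equation}\label{Fprop}
0\le p-k_J(s)\le F_J'(s)\le p+a\quad\text{a.e.},\qquad F_J\text{ is constant on }(-\infty,\log|J|].
\end{equation}

Given a center $c\in[-R,R]$ and a scale $D>0$, set
\begin{gather*}
s_J=\log\max\Bigl\{D,\ \sup_{\theta\in J}|\theta-c|\Bigr\},\\
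X_J(c,D)=(m-p)\log D+F_J(s_J),\qquad X_{\pm\infty}(c,D)=(m-p)\log D+\log g_\pm .
\end{gather*}
The potential of the configuration is
\begin{equation}\label{Phi}
\Phi=\min_{c,D}\Bigl(\sum_Je^{aX_J(c,D)}\Bigr)^{1/a},
\end{equation}
where the sum includes $\pm\infty$. The minimum is attained. Indeed, the terms are continuous, $X_{\pm\infty}\to\infty$ as $D\to0$, and for finite cells $X_J-m\log D$ is bounded below.

Fix a minimizer $(c,D)$. We write $k_J=k_J(s_J)$ and give each cell the weight
\[
\nu_J=e^{aX_J(c,D)}\Big/\sum_Ie^{aX_I(c,D)}.
\]
A finite cell is {\it near} if its distance from $c$ is at most $D$. All other cells, including $\pm\infty$, are {\it remote}. The near cells are consecutive, and there is at least one.

\begin{lemma}\label{weights}
(i) The total weight of the remote cells is at most $\gamma+Ca$.

(ii) Every near cell $J$ satisfies
$(1+p)\nu_J\le(1+k_J)\nu_J+p-m+C\sqrt a$.
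\end{lemma}

\begin{proof}
(i) Increase $\log D$ by a small $\vare>0$. For a remote cell, $X_J$ changes by $(m-p)\vare$. For a near cell it increases by at most $(m+a)\vare$, by \eqref{Fprop}. If $w$ is the remote weight, minimality gives $(m-p)w+(m+a)(1-w)\ge0$. Thus $w\le(m+a)/(p+a)$.

(ii) Choose $c'$ in the closure of $J$ with $|c'-c|\le D$. Put $\ell=a^{-1/2}$ and $D'=De^{-\ell}$, and use primes for quantities computed at $(c',D')$. Every finite cell $I$ has $s'_I\le s_I+\log2$. So for all cells,
\[
X'_I-X_I\le(p-m)\ell+C.
\]
For $J$ itself, $s'_J\le\max\{s_J-\ell,\log|J|\}$. By \eqref{Fprop} and the Lipschitz bound on $k$,
\[
F_J(s_J')\le F_J(s_J-\ell)\le F_J(s_J)-(p-k_J)\ell+\frac{\ell^2}{4Q}.
\]
Since $\ell^2\le Q$, this gives $X'_J-X_J\le(k_J-m)\ell+1$. Now minimality and $a\ell=\sqrt a$ yield
\[
1\le\sum_I\nu_Ie^{a(X'_I-X_I)}\le1+\sqrt a\,\bigl[\nu_J(k_J-m)+(1-\nu_J)(p-m)\bigr]+Ca.
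\]
Rearranging proves (ii).
\end{proof}

For $q\in[-R,R]$, let $u_J(q)$ be the mean of $\sgn(\theta-q)$ under $\pi_{J,k_J}$, and let $u_{\pm\infty}(q)=\pm1$. Define the continuous functions
\[
\bar u(q)=\sum_J\nu_Ju_J(q),\qquad
\Lambda(q)=\bar u(q)^2+\sum_{J\text{ finite}}\nu_J\frac{1-u_J(q)^2}{1+k_J}.
\]
Only a cell containing $q$ in its interior contributes to the last sum. The next lemma is where the three regimes arise.

\begin{lemma}\label{query}
We have $\min_q\Lambda(q)\le(2\gamma-1)^2+C\sqrt a$.
\end{lemma}

\begin{proof}
Let $J$ be a median cell: the cells strictly to its left have total weight at most $\frac12$, and so do those strictly to its right.

Suppose that $J$ is remote, say to the left of the near cells. Let $q$ be the left endpoint of the first near cell. The cells to the left of $q$ are remote, and their weight $w$ lies in $[\frac12,\gamma+Ca]$ by Lemma \ref{weights}(i). Then $\Lambda(q)=(2w-1)^2$ satisfies the bound.

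Suppose that $J$ is near. As $q$ crosses $J$, the function $\bar u$ decreases by $2\nu_J$, from a nonnegative to a nonpositive value. At one of the endpoints of $J$ we therefore have $\Lambda\le\nu_J^2$. At a zero of $\bar u$ in the closure of $J$ we have $\Lambda\le\nu_J/(1+k_J)$. Thus
\[
\min_q\Lambda(q)\le\frac{\nu_J^2}b,\qquad b=\max\{1,(1+k_J)\nu_J\}.
\]
If $b\ge1+m$, this is at most $1/(1+m)$, and \eqref{cond} applies. If $1\le b\le1+m$, Lemma \ref{weights}(ii) gives
\[
\frac{\nu_J^2}b\le\frac{(b+p-m)^2}{(1+p)^2\,b}+C\sqrt a .
\]
The fraction on the right is convex in $b$. Its values at $b=1$ and $b=1+m$ are $\bigl(\frac{1+p-m}{1+p}\bigr)^2$ and $\frac1{1+m}$. By \eqref{cond}, both are at most $(2\gamma-1)^2$.
\end{proof}

\subsection{The search rule}

One {\it step}, of duration $\tau\le1$, goes as follows. We query a point $q$ that minimizes $\Lambda$. Let $y$ be the increment of $Y$ during the step, and let $y^\flat$ be the point of $[-1,1]$ nearest to $y$. We keep the cells and multiply $g(\theta)$ by
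\begin{equation}\label{update}
\exp\bigl\{\sgn(\theta-q)y^\flat+|y-y^\flat|-\tau/2\bigr\}.
\end{equation}
The numbers $g_\pm$ are multiplied by the same expression with signs $\pm1$. The factor \eqref{update} dominates the likelihood factor $\exp\{\sgn(\theta-q)y-\tau/2\}$. It increases the oscillation of $\log g$ on a cell by at most $2$.

We start with $g$ constant on each cell. After every $n$ steps we {\it refine}, that is, we cut the cells at the last $n$ queries. Then $g$ is again constant on each cell, so the oscillation bound $\omega=2n$ always holds. Choosing the lexicographically smallest minimizer $(c,D)$ and the smallest minimizer $q$ makes the procedure Borel measurable.

\begin{lemma}\label{step}
If $\Phi'$ is the potential after one step, then, conditionally on the past,
\[
\E\Phi'\le\Phi\exp\bigl\{-\tau\bigl(2\gamma(1-\gamma)-C\sqrt a-C\sqrt\tau\bigr)\bigr\}.
\]
\end{lemma}

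\begin{proof}
We bound $\Phi'$ by using the old pair $(c,D)$. The orders $k_J$ do not depend on $g$, so they stay the same. Hence $X_J$ increases by $G_J(y^\flat)+|y-y^\flat|-\tau/2$, where $G_{\pm\infty}(z)=\pm z$ and
\[
G_J(z)=(1+k_J)\log\Bigl(\cosh\frac z{1+k_J}+u_J(q)\sinh\frac z{1+k_J}\Bigr).
\]
Therefore
\[
\Phi'\le\Phi\exp\bigl\{\psi(y^\flat)+|y-y^\flat|-\tau/2\bigr\},\qquad
\psi(z)=\frac1a\log\sum_J\nu_Je^{aG_J(z)}.
\]
For finite cells, $|G_J'|\le1$ and $G_J''=(1-(G_J')^2)/(1+k_J)$. It follows that the first three derivatives of $\psi$ are bounded by an absolute constant, and that
\[
\psi(0)=0,\qquad \psi'(0)^2+\psi''(0)\le\Lambda(q)+a.
\]
Under $\P$, the increment $y$ is independent of the past and has law $N(0,\tau)$. Taylor's formula on $\{|y|\le1\}$ and a Gaussian tail bound on its complement give
\[
\E\Phi'\le\Phi\Bigl(1+\frac\tau2\bigl(\Lambda(q)+a-1\bigr)+C\tau^{3/2}\Bigr).
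\]
Now use Lemma \ref{query} and $1-(2\gamma-1)^2=4\gamma(1-\gamma)$.
\end{proof}

\begin{lemma}\label{refine}
A refinement multiplies the potential by at most $e(n+1)^{1/a}$.
\end{lemma}

\begin{proof}
Keep $(c,D)$. An old cell $J$ produces at most $n+1$ new cells $I$, so it is enough to show that $X_I\le X_J+1$. Write $s=s_J$ and $k'=k_I(s)$. We have $s_I\le s$, and $|I|^{k'}M_I(k')\le|J|^{k'}M_J(k')$ because $I\subset J$. Hence
\begin{align*}
F_I(s_I)\le F_I(s)&=\log\bigl(|I|^{k'}M_I(k')\bigr)+(p-k')s-Q(2p-k')^2\\
&\le\log M_J(k')+ps+k'(\log|J|-s)-Q(2p-k')^2\\
&\le F_J(s)+\omega|k'-k_J|-Q(k'-k_J)^2,
\end{align*}
where the last line uses \eqref{fprop} and \eqref{Mk}. The last two terms add up to at most $\omega^2/(4Q)\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{search}]
Fix $r'$ with $r<r'<2\gamma(1-\gamma)$. Choose $a$ and $\tau$ small, and then $n$ large, so that with the constant of Lemma \ref{step},
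\[
2\gamma(1-\gamma)-C\sqrt a-C\sqrt\tau-\frac{1+a^{-1}\log(n+1)}{n\tau}\ge r'.
\]
In the rest of this proof, constants may depend on these parameters but not on $T$. Let $T$ be a multiple of $n\tau$. Let $K$ be the least integer such that $R=2^K$ satisfies $R^{m-p}\le e^{-T}$. Then $K=O(T)$.

The initial cells are $[-1,1]$, on which $g=g_0=1$, and the intervals $\pm(2^{j-1},2^j]$ for $1\le j\le K$, on which $g=g_0=2^{-j(p+1)}$. Initially $g_\pm=1$. At $(c,D)=(0,1)$, \eqref{fprop} gives $e^{X_J}\le2^{p+1}$ for every cell. By Lemmas \ref{step} and \ref{refine}, the potential $\Phi_T$ after the last refinement satisfies
\[
\E\Phi_T\le2^{p+1}(2K+3)^{1/a}e^{-r'T}.
\]

Let $(c,D)$ be the final minimizer. Since $g$ is now constant on each finite cell, \eqref{fprop} gives
\[
\int_Jg(\theta)V(\theta-c,D)d\theta\le2D^{m-p}e^{ps_J}\int_Jg\,d\theta\le2e^{4Qp^2}e^{X_J}.
\]
Also $\sum_Je^{X_J}\le\Phi_T$, because $a<1$. We have $g(\theta)\ge g_0(\theta)\rho_\theta$ for $|\theta|\le R$. All queries lie in $[-R,R]$, so for $\pm\theta>R$ the likelihood $\rho_\theta$ has a common value $\rho_\pm\le g_\pm$. Consequently
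\begin{equation}\label{bayes}
\E\Bigl[\int_{-R}^Rg_0(\theta)\rho_\theta V(\theta-c,D)d\theta+(\rho_++\rho_-)D^{m-p}\Bigr]\le CT^{1/a}e^{-r'T}.
\end{equation}

Let $\hat\theta=c$, and let $\hat D$ be the point of $[e^{-T/m},R]$ nearest to $D$. Then
\[
V(\theta-\hat\theta,\hat D)\le
\begin{cases}
(1+2^p)V(\theta-c,D)+e^{-T},&|\theta|\le R,\\
(1+2^p)|\theta|^p\,(D^{m-p}+e^{-T}),&|\theta|>R.
\end{cases}
\]
The first line follows by considering $D>R$ and $D\le R$ separately. The second uses $|\theta-c|\le2|\theta|$, $\hat D^m\le|\theta|^pR^{m-p}$ and $\hat D^{m-p}\le D^{m-p}+R^{m-p}$. Finally, $\E\rho_\theta=1$, and $g_0(\theta)\ge(2u)^{-p-1}$ for $|\theta|\le u\wedge R$. By \eqref{bayes}, the left side of \eqref{avg} is at most $C(T^{1/a}e^{-r'T}+e^{-T})u^{p+1}$. This proves \eqref{avg} for large $T$.
\end{proof}

\subsection{From the search rule to a control}

We now make the bound hold for each target separately, and we carry out the queries by moving the state.

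\begin{lemma}\label{block}
Let $0<r<2\gamma(1-\gamma)$. For arbitrarily large $T_1$ there exist a number $\Delta_0>0$, an $\mathscr F^Y_{T_1}$-measurable variable $\hat D$ bounded away from $0$ and $\infty$, and an $(\mathscr F^Y_t)$-adapted process $\bar q$ with $\bar q(0)=0$ and a deterministic Lipschitz constant, which have the following property. For all $x_0\in\R$ and $\Delta\ge\Delta_0$, under the control
\begin{equation}\label{control}
v(t)=-B^{-1}\Delta e^{At}\bar q\,'(t),\qquad 0\le t<T_1,
\end{equation}
we have
\[
\E_0V\bigl(x_0-\Delta\bar q(T_1),\Delta\hat D\bigr)\le e^{-rT_1}V(x_0,\Delta).
\]
\end{lemma}

\begin{proof}
Choose $r'\in(r,2\gamma(1-\gamma))$. Take a rule from Proposition \ref{search} for the rate $r'$, with $T$ so large that $(3^{p+1}+1)e^{-r'T}\le e^{-r(T+3)}$. Let $0<\vare<1$, $T_1=T+3\vare$ and $\theta=x_0/\Delta$. Constants $C_T$ below do not depend on $\vare$, $\theta$ or $\Delta$.

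Let $(U_1,U_2)$ be a Borel function of $Y(\vare)$ whose law under $\P$ is uniform on $[1,2]\times[0,1]$. Run the rule on the Brownian motion $Y(\vare+\cdot)-Y(\vare)$, which is independent of $(U_1,U_2)$. Put $\theta^*=(\hat\theta-U_2)/U_1$ and
\[
q^*(t)=\begin{cases}0,&t<\vare,\\ (q(t-\vare)-U_2)/U_1,&\vare\le t<T+\vare,\\ \theta^*,&t\ge T+\vare.\end{cases}
\]
Let $H^*(t)=\sgn(\theta-q^*(t))$ on $[\vare,T+\vare)$, and $H^*(t)=0$ elsewhere. This is the signal of the target $\theta'=U_1\theta+U_2$ in the original rule, and $|\theta-\theta^*|\le|\theta'-\hat\theta|$. The density of $\theta'$ is at most $1/(1\vee|\theta|)$, and $|\theta'|\le3(1\vee|\theta|)$. So \eqref{avg} gives, for every $\theta$,
\begin{equation}\label{ideal}
\E\bigl[\EE_{T_1}(H^*)V(\theta-\theta^*,\hat D)\bigr]\le3^{p+1}e^{-r'T}V(\theta,1).
\end{equation}

Define $\bar q(t)=\vare^{-1}\int_{t-2\vare}^{t-\vare}q^*(s)ds$. This process is Lipschitz, with $\bar q(0)=0$ and $\bar q(T_1)=\theta^*$. Under the control \eqref{control}, formula \eqref{sol} becomes
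\begin{equation}\label{inblock}
x(t)=e^{At}\bigl(\Delta(\theta-\bar q(t))+\zeta(t)\bigr).
\end{equation}
Outside a deterministic subset of $[0,T_1]$ of measure at most $C_T\vare$, we have $\bar q(t)=q^*(t)$ and $t\in[\vare,T+\vare)$. For such $t$, integrating first in $U_2$ gives $\P(|\theta-q^*(t)|\le\vare)\le4\vare$. If $|\theta-q^*(t)|>\vare$ and $|\zeta(t)|\le\vare\Delta/2$, then $x(t)$ has sign $H^*(t)$ and $|x(t)|\ge e^{-|A|T_1}\vare\Delta/2$. Since $h_\pm=\pm1$, we obtain
\[
\limsup_{\Delta\to\infty}\ \sup_\theta\ \E\int_0^{T_1}|h(x(t))-H^*(t)|^2dt\le C_T\vare .
\]
The outputs of the rule are bounded, so $V(\theta-\theta^*,\hat D)\le C_TV(\theta,1)$. Take $\vare$ small and then $\Delta_0$ large. By \eqref{stab}, replacing $\EE_{T_1}(H^*)$ by $\rho(T_1)$ in \eqref{ideal} then adds at most $e^{-r'T}V(\theta,1)$. Multiplying by $\Delta^m$ proves the lemma.
\end{proof}

We can now prove the main result of this section.

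\begin{theorem}\label{upper}
Assume (A1), (A2) and $h_\pm=\pm1$. For every $r<2\gamma_*(1-\gamma_*)$ there are $v\in\Uad$ and $C<\infty$ such that
\[
\E_0\bigl[|x(t)|^m+|v(t)|^m\bigr]\le C\bigl(1+e^{(mA-r)t}\bigr),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
If $\kappa=m$, then $r<0$ and we take $v=0$. Split the noise integral in \eqref{sol} into intervals of length at most one, and use Minkowski's inequality if $m\ge1$ and subadditivity if $m<1$. This shows that $\E_0|x(t)|^m$ is bounded if $A<0$, and is at most $C(1+t)^{m\vee1}e^{mAt}$ if $A\ge0$.

Let $\kappa>m$. By increasing $r$ we may assume that $r>0$ and $r\ne mA$. Choose $\gamma\in(\gamma_*,1)$ and $r'$ with $r<r'<2\gamma(1-\gamma)$. Then $p=m/\gamma<\kappa$, so $\zeta$ has finite moments of order $p$. Apply Lemma \ref{block} with the rate $r'$ and with $T_1$ so large that $2^pe^{-r'T_1}\le e^{-rT_1}$.

On $[iT_1,(i+1)T_1)$ we use the control \eqref{control}, shifted in time and computed from the increments of $Y$ after $iT_1$, with scale $\Delta=\Delta_i$. The scales start from $\Delta_0$ and are updated by
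\[
\Delta_{i+1}=\max\{\Delta_0,\ e^{AT_1}\Delta_i\hat D\}.
\]
Here and below $\hat D$, $\bar q$ and $\zeta$ refer to the current interval. This defines $v\in\Uad$. Put $x_i=x(iT_1)$. By \eqref{inblock} and $m<p$,
\[
V(x_{i+1},\Delta_{i+1})\le2^pe^{mAT_1}V\bigl(x_i-\Delta_i\bar q(T_1),\Delta_i\hat D\bigr)
+\Delta_0^m+2^p\Delta_0^{m-p}|e^{AT_1}\zeta(T_1)|^p .
\]
Under $\P$, the increments of $(Y,\xi)$ after $iT_1$ are independent of $\mathscr F_{iT_1}$. So Lemma \ref{block} applies conditionally on $\mathscr F_{iT_1}$. The law of $\xi$ is the same under $\P_0$ and $\P$, and we get
\[
\E_0V(x_{i+1},\Delta_{i+1})\le e^{(mA-r)T_1}\E_0V(x_i,\Delta_i)+C.
\]
Hence $\E_0V(x_i,\Delta_i)\le C(1+e^{(mA-r)iT_1})$. On the $i$-th interval, \eqref{control} and \eqref{inblock} give
\[
|x(t)|^m+|v(t)|^m\le C\Bigl(V(x_i,\Delta_i)+\sup_{s\le T_1}|\zeta(s)|^m\Bigr),
\]
and the theorem follows.
\end{proof}

\begin{remark}
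The value $v(t)$ of this control is a Borel function of finitely many samples $Y(s)$ with $s\le t-\vare$. So the closed loop system \eqref{state}--\eqref{obs} can also be solved pathwise for given $\xi$ and $W_2$, one interval of length $\vare$ at a time. No external randomization is used.
\end{remark}

\section{Lower bounds for arbitrary admissible controls}

For $v\in\Uad$ we consider the dispersion
\[
\mathscr D(t)=\inf_{b\in\R}\E_0|x(t)-b|^m\le\E_0|x(t)|^m.
\]
We first compare it with the risk of an estimation problem.

Let $\Gamma(t)=\sigma\int_0^te^{-As}dW_1(s)$, $\Theta=\Gamma(1)$ and $\chi(t)=\E[\Gamma(t)\Theta]/\E[\Theta^2]$. Then $\chi\ge0$, $\chi(t)=1$ for $t\ge1$, and the process $\zeta-\chi\Theta$ is independent of $\Theta$. Let $\mathscr G_t$ be generated by the whole of this process and by $\mathscr F^Y_t$. By \eqref{sol},
\[
x(t)=e^{At}\bigl(\chi(t)\Theta+w(t)\bigr),
\]
where $w$ is $(\mathscr G_t)$-adapted. Put
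\[
H_t(\theta)=h\bigl(e^{At}(\chi(t)\theta+w(t))\bigr),\qquad\rho_t(\theta)=\EE_t(H(\theta)).
\]
The signal $H_t(\theta)$ is nondecreasing in $\theta$. Define
\[
\mathscr R(t)=\inf_{\hat\theta}\E\int_{-2}^3\rho_t(\theta)|\theta-\hat\theta|^md\theta,\qquad
Z_t=\Bigl(\int_0^1\rho_t(\theta)^{1/(1+m)}d\theta\Bigr)^{1+m},
\]
where $\hat\theta$ ranges over the $\mathscr G_t$-measurable variables. Taking $\hat\theta=0$ shows that $\mathscr R$ is bounded.

\begin{lemma}\label{risk}
There are constants $c,C>0$, independent of $v$, such that for $t\ge1$,
\[
\mathscr D(t)\ge c\,e^{mAt}\mathscr R(t),\qquad \E Z_t\le Ct^m\bigl(\mathscr R(t)+e^{-t}\bigr).
\]
\end{lemma}

\begin{proof}
Under $\P$, the variable $\Theta$ is independent of $\mathscr G_t$, and its density is bounded below on $[-2,3]$. Conditioning on $\Theta$ and taking $\hat\theta=be^{-At}-w(t)$ gives the first bound.

For the second, we use H\"older's inequality as in Ar\i kan's guessing inequality \cite{Arikan}. For any $\hat\theta$ and $\vare>0$,
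\[
Z_t\le\int_0^1\rho_t(\theta)\bigl(|\theta-\hat\theta|+\vare\bigr)^md\theta\
\Bigl(\int_0^1\frac{d\theta}{|\theta-\hat\theta|+\vare}\Bigr)^m .
\]
The last integral is at most $2\log(1+1/\vare)$. Take $\vare=e^{-t/m}$ and use $\E\rho_t(\theta)=1$.
\end{proof}

\begin{theorem}\label{lower}
Assume (A1), (A2) and $h_\pm=\pm1$, and let $v\in\Uad$.

(i) If $\frac12<\gamma<m/\kappa$, there are $c>0$ and a sequence $u_i\to\infty$, independent of $v$, such that
\[
\mathscr D(t)\ge c\,u_i^{-1/2}e^{(mA-2\gamma(1-\gamma))u_i}\qquad\text{for all }t\ge u_i .
\]

(ii) There are $c,t_0>0$, independent of $v$, such that
\[
\mathscr D(t)\ge c\,t^{-m}e^{(mA-2\gamma_1(1-\gamma_1))t}\qquad\text{for all }t\ge t_0 .
\]

(iii) We have $\displaystyle\limsup_{t\to\infty}\frac1t\log\mathscr D(t)\ge mA-2\gamma_2(1-\gamma_2)$.
\end{theorem}

\begin{proof}
(i) Put $p=m/\gamma>\kappa$. There is a sequence $z_i\to\infty$ with
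\[
z_i^{-p}\le\mu(|z|\ge z_i)\le1,
\]
since otherwise the large jumps would have moments of every order less than $p$. Define $u_i$ by $p\log z_i=2(2\gamma-1)u_i$, and discard the terms with $u_i<1$.

Fix $t\ge u_i$ and let $t'=t-u_i$. Remove from $\xi$ its jumps of absolute size at least $z_i$ in $(t',t'+1]$. These jumps are independent of the remaining process and of $Y$. With probability at least $e^{-1}$ there is none, and with probability at least $e^{-1}z_i^{-p}$ there is exactly one.

Let $(x^0,\rho^0)$ be the state and likelihood without these jumps. Let $(x^1,\rho^1)$ be those obtained by adding one such jump, of any given time and size. Both use the same $Y$, and hence the same control. They agree up to time $t'$, and
$|x^1(t)-x^0(t)|\ge e^{-|A|}z_ie^{Au_i}$. So for every $b\in\R$,
\begin{align*}
\E\bigl[\rho^0(t)|x^0(t)-b|^m+z_i^{-p}\rho^1(t)|x^1(t)-b|^m\bigr]
&\ge c\,z_i^me^{mAu_i}\,\E\bigl[\rho^0(t)\wedge z_i^{-p}\rho^1(t)\bigr]\\
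&\ge c\,z_i^{m-p\gamma}u_i^{-1/2}e^{(mA-2\gamma(1-\gamma))u_i}.
\end{align*}
The second inequality is Lemma \ref{two} at time $t'$, with $L^0=\rho^0$ and $L^1=z_i^{-p}\rho^1$. After averaging over the time and size of the jump, the left side is at most $e\,\E_0|x(t)-b|^m$. Since $p\gamma=m$, this proves (i).

\medskip
(ii) By Jensen's inequality and \eqref{power} with $\alpha=1/(1+m)$,
\[
\E Z_t\ge\exp\Bigl\{-\frac{mt}{2(1+m)}\Bigr\}=e^{-2\gamma_1(1-\gamma_1)t}.
\]
Now apply Lemma \ref{risk}.

\medskip
(iii) Write $\gamma=\gamma_2$, $\delta=1-\gamma$ and $\beta=1-2\delta\in(0,1)$. Suppose that (iii) fails. By Lemma \ref{risk}, there is $r\in(2\gamma\delta,1)$ such that
\begin{equation}\label{contra}
\mathscr R(t)\le Ce^{-rt},\qquad \E Z_t\le Ct^me^{-rt},\qquad t\ge1.
\end{equation}

{\it Step 1: three separated intervals.}
Let $M^-_t$, $M^0_t$, $M^+_t$ be the integrals of $\rho_t(\theta)$ over $[-2,-1]$, $[0,1]$, $[2,3]$. By the stochastic Fubini theorem, $M^j=\EE(H^j)$, where $H^j_t$ is the $\rho_t$-weighted average of $H_t(\theta)$ over the corresponding interval. Monotonicity gives
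\begin{equation}\label{order}
-1\le H^-_t\le H_t(\theta)\le H^+_t\le1,\qquad 0\le\theta\le1 .
\end{equation}
Every point is at distance at least $\frac12$ from one of any two of the intervals. Hence $\E[M^j_t\wedge M^l_t]\le2^m\mathscr R(t)$ for $j\ne l$.

Let $M^{(1)}_t\ge M^{(2)}_t$ be the two largest of the three masses, and put $\Pi_t=(M^{(1)}_t)^\delta(M^{(2)}_t)^\gamma$. The number $\log(M^{(1)}_t/M^{(2)}_t)$ is within $2$ of $2\beta u$ for some integer $u\ge1$. Apply Lemma \ref{two} to each ordered pair of masses and each $u$. By \eqref{contra},
\begin{equation}\label{Pi}
\E\Pi_t\le C\sum_{u=1}^\infty u^{1/2}e^{2\gamma\delta u}\mathscr R(t+u)\le Ce^{-rt}.
\end{equation}

{\it Step 2: a quantity that decays slowly.}
Put
\[
S_t=\int_0^1\rho_t(\theta)^\beta d\theta,\qquad\Psi_t=(M^-_tM^+_t)^\delta S_t.
\]
Let $\hat H_t$ and $\Sigma_t$ be the mean and the variance of $H_t(\theta)$ under the probability $\rho_t(\theta)^\beta d\theta/S_t$ on $[0,1]$. Since $2\delta+\beta=1$, It\^o's formula gives
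\[
d\Psi_t=\Psi_t\Bigl(\bar H_t\,dY(t)-\frac12\bar\Sigma_t\,dt\Bigr),\qquad
\bar H=\delta H^-+\beta\hat H+\delta H^+ .
\]
Here $\bar\Sigma_t$ is the average, under the same probability, of the variance of the three numbers $H^-_t,H_t(\theta),H^+_t$ with weights $\delta,\beta,\delta$. This variance is a convex function on the simplex \eqref{order}. At the four vertices it equals $0$ or $4\gamma\delta$. Therefore
\begin{equation}\label{Psi}
\Psi_t\ge e^{-2\gamma\delta t}\EE_t(\bar H).
\end{equation}

{\it Step 3: the middle mass is not too small.}
Fix $t$ and let $d\mathbb Q=\EE_t(\bar H)d\P$. Consider the process
\[
\Xi=\frac2\beta\log S-\log(M^-M^+),\qquad \Xi_0=0.
\]
We have $d(\beta^{-1}\log S)=\hat H\,dY-\frac12(\hat H^2+(1-\beta)\Sigma)ds$. So under $\mathbb Q$ the martingale part of $\Xi$ has integrand $2\hat H-H^--H^+\in[-2,2]$, and its drift is
\[
\tfrac12(H^--\bar H)^2+\tfrac12(H^+-\bar H)^2-(\hat H-\bar H)^2-(1-\beta)\Sigma .
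\]
Put $d_1=(H^+-H^-)/2$ and $d_2=\hat H-(H^++H^-)/2$. By \eqref{order}, $\Sigma\le d_1^2-d_2^2$. The drift is therefore at least
\[
d_1^2+\beta^2d_2^2-(1-\beta)^2d_2^2-(1-\beta)(d_1^2-d_2^2)=\beta(d_1^2+d_2^2)\ge0.
\]
By Chebyshev's inequality, the event $E_t=\{\Xi_t\ge-4\sqrt t\}$ has $\mathbb Q(E_t)\ge\frac34$. Jensen's inequality gives $S_t^{1/\beta}\le M_t^0$, so
\begin{equation}\label{middle}
M^-_tM^+_t\le e^{4\sqrt t}(M^0_t)^2\qquad\text{on }E_t.
\end{equation}

{\it Step 4: comparison.}
Let $\lambda=(3\gamma-2)/\gamma\in(0,1)$. Then
\[
(1-\lambda)\gamma=2\delta,\qquad(1-\lambda)\delta+\lambda=\beta,\qquad(1-\lambda)\delta+\lambda(1+m)=1,
\]
where the last identity is \eqref{root}. H\"older's inequality gives $S_t\le(M^0_t)^{(1-\lambda)\delta}Z_t^\lambda$. Hence
\[
\Psi_t\le Z_t^\lambda\,\Upsilon_t^{1-\lambda}\le Z_t+\Upsilon_t,\qquad
\Upsilon_t=(M^0_t)^\delta(M^-_tM^+_t)^{\gamma/2}.
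\]
If $M^0_t$ is the largest of the three masses, then $\Upsilon_t\le\Pi_t$. Otherwise $M_t^0\le M^{(2)}_t\le\Pi_t$, and \eqref{middle} gives $\Upsilon_t\le e^{2\sqrt t}\Pi_t$ on $E_t$. Combining this with \eqref{Psi}, \eqref{contra} and \eqref{Pi}, we find
\[
\tfrac34e^{-2\gamma\delta t}\le\E[\Psi_t1_{E_t}]\le\E Z_t+e^{2\sqrt t}\,\E\Pi_t\le C\bigl(t^m+e^{2\sqrt t}\bigr)e^{-rt}.
\]
Since $r>2\gamma\delta$, this is false for large $t$. The contradiction proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the normalization of Section 2. If $A<A_*$, Theorem \ref{upper} with $mA<r<mA_*$ gives \eqref{MS}. For any $A$, letting $r\uparrow mA_*$ shows that both infima in the theorem are at most $m(A-A_*)^+$.

For the converse, apply part (ii) or (iii) of Theorem \ref{lower} if $\gamma_*$ equals $\gamma_1$ or $\gamma_2$. Otherwise apply part (i) with $t=u_i$, and let $\gamma\uparrow m/\kappa$. In each case $\limsup t^{-1}\log\mathscr D(t)\ge m(A-A_*)$ for every $v\in\Uad$. Both infima are also nonnegative, which completes the proof.
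\end{proof}

\begin{remark}
Parts (i) and (ii) of Theorem \ref{lower} use only that $h$ is Borel and $|h|\le1$. So when $\gamma_*$ equals $m/\kappa$ or $\gamma_1$, and in particular in mean square, no Borel sensor with values between $h_-$ and $h_+$ has a higher threshold than a monotone sensor with these limits.
\end{remark}

\medskip
\noindent{\bf An application to mean-field linear-quadratic control}

\medskip
Following \cite{HNZ}, we add the mean of the state to the drift and penalize its variance. Consider
\begin{equation}\label{mf}
dx(t)=\bigl(Ax(t)+\bar A\,\E_0[x(t)]+Bv(t)\bigr)dt+\sigma dW_1(t)+\int_{\R\setminus\{0\}}z\tilde N(dt,dz),
\end{equation}
with $x(0)=x_0$ and the observation \eqref{obs}. The cost is
\begin{align*}
J_T(v)=\frac12\E_0\Bigl\{&\int_0^T\Bigl[L\bigl(x(t)-\E_0[x(t)]\bigr)^2+O\bigl(v(t)-\bar v\bigr)^2\Bigr]dt\\
&+G\bigl(x(T)-\E_0[x(T)]\bigr)^2\Bigr\},
\end{align*}
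where $L>0$, $O\ge0$, $G\ge0$, $\bar A$ and $\bar v$ are constants. Let $\mathscr V(T)$ be the infimum of the cost over all $v\in\Uad$ and all solutions $x$ of \eqref{mf} on $[0,T]$ whose mean exists and is integrable in time.

\begin{proposition}
Assume (A1) with $m=2$ and (A2), and let $A_*$ be given by \eqref{Atwo}. Then
\[
\limsup_{T\to\infty}\frac1T\log\mathscr V(T)=2(A-A_*)^+ .
\]
As $T\to\infty$, the optimal cost per unit time $\mathscr V(T)/T$ stays bounded if $A<A_*$, and it tends to infinity if $A>A_*$.
\end{proposition}

\begin{proof}
The deterministic shift $\tilde v=v+B^{-1}\bar A\,\E_0[x]$ turns \eqref{mf} into \eqref{state}, for a suitable $b_0$. Conversely, let $\tilde v$ be a control from Theorem \ref{upper}, with state $x$. Then $v=\tilde v-B^{-1}\bar A\,\E_0[x]$ and $x$ solve \eqref{mf}, and $\E_0[v^2]\le C\E_0[\tilde v^2+x^2]$. This gives the upper bounds.

For the lower bounds, extend $\tilde v$ by zero after $T$. For $m=2$, $\mathscr D(t)$ is the variance of $x(t)$, so $J_T(v)\ge\frac L2\int_0^T\mathscr D(t)dt$. Also $\gamma_2=\sqrt3-1<\gamma_1$. Hence only parts (i) and (ii) of Theorem \ref{lower} are needed, and these are uniform in the control. Part (ii) shows that $\mathscr V(T)$ is bounded away from zero for large $T$. Integrating the relevant bound over $[T-1,T]$, with $T=u_i+1$ and then $\gamma\uparrow2/\kappa$ in case (i), gives the lower bound $2(A-A_*)$ for the upper limit. If $A>A_*$, the same bounds show that $\mathscr D(t)\to\infty$ uniformly in the control. Therefore $\mathscr V(T)/T\to\infty$.
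\end{proof}

\end{document}
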